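\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calO}{\mathcal O}
\newcommand{\calP}{\mathcal P}
\newcommand{\calR}{\mathcal R}
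\newcommand{\la}{\lambda}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\bmat}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\newcommand{\bvek}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}
\newcommand{\sbvek}[2]{\left[\begin{smallmatrix}#1\\#2\end{smallmatrix}\right]}

\title{On the limits of descriptor representations with $Q=I$\\ for distributed port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A finite-dimensional geometric port-Hamiltonian system with nonnegative energy has a descriptor form with $Q=I$ and $E\ge0$. We determine how far this extends to partial differential equations with constant coefficients on $\R^d$. The descriptor form is required to have differential operators as coefficients, to reproduce the port behavior for every wave vector, and to be regular, i.e., free of undetermined variables. For $d\le2$ every regular system with nonnegative energy has such a form. A storage element with $n$ fields needs, in the worst case, exactly $n$ descriptor variables if $d=1$ and exactly $n+1$ if $d=2$. For $d\ge3$ there is no bound even for $n=1$, and an explicit system of three wave equations with strongly elliptic stiffness has no such form of any dimension.
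\end{abstract}

\section{Introduction}
Port-Hamiltonian (pH) models describe a physical system by the way it stores, routes and dissipates energy. In the geometric formulation these three tasks are assigned to a Lagrange structure $\calL$, a Dirac structure $\calD$ and a resistive structure $\calR$. In the descriptor formulation \cite{BMXZ18,MU23} they are encoded in the coefficients of a differential-algebraic equation with Hamiltonian $\frac12z^*Q^*Ez$. Much of the descriptor literature assumes that the factor $Q$ has been removed, so that the system reads
\begin{align}\label{e:DAE}
\bvek{\ddt Ez(t)}{y(t)}=\bmat{J-R}{B-P}{(B+P)^*}{S+N}\bvek{z(t)}{u(t)},\quad t\ge0,
\end{align}
with
\begin{align}\label{e:structure}
E=E^*\ge0,\qquad J=-J^*,\qquad N=-N^*,\qquad W:=\bmat RP{P^*}S=W^*\ge0 .
\end{align}
For the scalar wave equation, $Q$ is removed by passing from the displacement to its gradient, which uses $-\Delta=-\operatorname{div}\operatorname{grad}$. In this paper we ask whether every pH partial differential equation (PDE) with constant coefficients can be rewritten as a PDE of the form \eqref{e:DAE}, and how many variables this takes.

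In finite dimensions the two formulations were related in \cite{vdSM18,vdSM22}. Gernandt, Philipp, Preuster and Schaller \cite[Theorem 15]{GPPS23} then proved that a geometric system with $n$ states and $r$ resistive ports has a descriptor form with $Q=I$ of dimension
\begin{align}\label{e:source}
n+r+\dim\ker\calD+\dim\ker\calR+\dim\ker\calL ,
\end{align}
and that $E\ge0$ if the energy is nonnegative. They list the infinite-dimensional case among their open problems.

Fischer and Reis \cite{FR26} recently gave conversions in both directions on Hilbert spaces. Their descriptor form keeps a factor $Q$, and its coefficients involve orthogonal projections and quotient maps, which need not be differential operators. For PDEs, derivatives have been moved from the Hamiltonian to the Dirac structure by lifting to jet spaces \cite{PSM24} and by transposing an operator through which the Hamiltonian is already factored \cite{BHLM24}. These are particular constructions. We are not aware of a lower bound that applies to all descriptor forms of a pH PDE, with arbitrary auxiliary fields, constraints and orders of differentiation.

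The main contribution of this paper is such a bound, together with a matching construction. We treat systems on $\R^d$ with constant coefficients and nonnegative energy. We look for forms \eqref{e:DAE}--\eqref{e:structure} with the same port behavior for each wave vector which are \emph{local} (the coefficients are differential operators) and \emph{regular} ($Ez(0)$, $u$ and $y$ determine $z$). For the storage element $\dot x=u$, $(x,y)\in\calL$, the least dimension of such a form is an algebraic invariant $\kappa(\calL)$ (Theorem~\ref{t:exact}). If $\kappa(\calL)$ is finite, every regular system $(\calD,\calL,\calR)$ with $n$ states and $m$ external ports has such a form of dimension $\kappa(\calL)+n+2m$ (Theorem~\ref{t:upper}). The invariant behaves as follows.
\begin{itemize}
\item Its maximum is $n$ for $d=1$ and $n+1$ for $d=2$ (Theorem~\ref{t:plane}).
\item For $d\ge3$ and $n=1$ it takes arbitrarily large finite values and the value $\infty$ (Theorem~\ref{t:scalar}).
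\end{itemize}
Thus, for $d\ge3$, no function of $n$, $r$ and $m$ can replace \eqref{e:source}, even among systems for which a form exists. Furthermore, Theorem~\ref{t:wave} gives a system of three wave equations on $\R^3$ which has no regular form even if nonlocal coefficients with $C^1$ symbols are admitted. Lipschitz symbols do suffice for this system.

The polynomials behind our examples come from the theory of sums of squares \cite{Ter39,Mot67,Cho75,CKL92,CDLR82,Sch17}. What is new is that every regular descriptor form produces a factorization to which this theory applies. For $d=2$ we need a factorization of nonnegative matrix polynomials. Sums of squares on compact surfaces were obtained for scalars in \cite{Sch06} and recently for matrices in \cite{DKMV26}. Like \cite{DKMV26}, we use lattices over a two-dimensional regular ring, an idea found in \cite{CTS79}. Our factorization holds on the non-compact plane, allows a positive definite weight, and has the optimal size $n+1$.

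Section~\ref{s:prelim} collects facts on symbols, and Section~\ref{s:defn} sets up the two formulations. The results are proved in Section~\ref{s:main}. Section~\ref{s:concl} lists what remains open.

\section{Preliminaries from the algebra of symbols}\label{s:prelim}
\noindent\textbf{Notation:} We fix $\K\in\{\R,\C\}$. The symbols of differential operators with constant coefficients in $\K$ form the ring
\[
\calP:=\{\R^d\ni\xi\mapsto p(i\xi):p\in\K[s_1,\dots,s_d]\}.
\]
It is a polynomial ring over $\K$ and is closed under complex conjugation. Its field of fractions is $\calF$, and $\calO\subset\calF$ is the ring of quotients whose denominator has no zero in $\R^d$. Such a denominator can be chosen positive. For matrices of functions, the conjugate transpose $A^*$ and the relations $A\ge0$ and $A>0$ are meant pointwise on all of $\R^d$. We write $\langle x,y\rangle=y^*x$ and $\gr A=\ran\sbvek IA$.

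We use the terminology of \cite{GPPS23}. An $n$-dimensional subspace $\ran\sbvek FG$ of $\C^n\times\C^n$ is
\begin{itemize}
\item a \emph{Dirac structure} if $G^*F=-F^*G$, in which case it equals $\ker[G^*,F^*]$;
\item a \emph{Lagrange structure} if $G^*F=F^*G$, in which case it equals $\ker[G^*,-F^*]$;
\item \emph{maximal resistive} if $G^*F=F^*G\le0$;
\item \emph{maximal monotone} if $G^*F+F^*G\ge0$.
\end{itemize}
A maximal monotone Lagrange structure is called \emph{nonnegative}.

\begin{defn}
A family $\calM=(\calM(\xi))_{\xi\in\R^d}$ of structures of one of these types is \emph{local} if there are matrices $F,G$ over $\calP$ with $\calM(\xi)=\ran\sbvek{F(\xi)}{G(\xi)}$ for all $\xi$.
\end{defn}

Matrices over $\calO$ give the same class, since denominators can be cleared. By part (i) of the next lemma, so do kernel representations.

\begin{lem}\label{l:symbols}
\begin{enumerate}
\item[\rm(i)] If a matrix $A$ over $\calO$ has constant rank, then the orthogonal projection onto $\ker A(\xi)$ is a matrix over $\calO$.
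\item[\rm(ii)] For a local maximal monotone structure $\calM$ there is a unique square matrix $K$ over $\calO$ with $\calM=\ran\sbvek{I-K}K$. It satisfies $K+K^*\ge2K^*K$. If $\calM$ is also a Lagrange structure, then $K=K^*$ and $0\le K\le I$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The characteristic polynomial of $A^*A$ is $\la^j\chi(\la)$, where $\chi$ has coefficients in $\calO$ and $\chi(0)$ has no zero in $\R^d$. The projection is $\chi(A^*A)/\chi(0)$.

(ii) The map $(f,e)\mapsto f+e$ is injective on any subspace on which $\Re\langle f,e\rangle\ge0$. It therefore maps $\calM(\xi)$ bijectively onto $\C^n$, which gives uniqueness. Moreover, $X:=F+G$ is pointwise surjective, and we can take $K=GX^*(XX^*)^{-1}$. The remaining claims are the defining conditions for the pair $(I-K,K)$.
\end{proof}

For $d=2$ we will use two classical results.

\begin{prop}\label{p:classical}
\begin{enumerate}
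\item[\rm(i)] Let $d=2$. For each subspace $\mathcal V\subset\calF^j$, the $\calP$-module $\calP^j\cap\mathcal V$ is free of rank $\dim\mathcal V$.
\item[\rm(ii)] Let $\F_0$ be a finitely generated field of transcendence degree one over $\R$. A nondegenerate quadratic form over $\F_0$ in at least three variables has a nontrivial zero if it is indefinite for every ordering of $\F_0$. This includes the case that $\F_0$ has no ordering.
\end{enumerate}
\end{prop}
\begin{proof}
The module in (i) is the kernel of a map between finitely generated free modules. It is projective since $\calP$ has global dimension two, and hence free by Seshadri's theorem \cite{Ses58}. Part (ii) is Witt's theorem \cite{Wit34,Wit37}, and Tsen's theorem if $-1$ is a square in $\F_0$.
\end{proof}

\section{Two formulations of distributed pH systems}\label{s:defn}
A PDE with constant coefficients acts on the amplitude of a plane wave with wave vector $\xi$ as a finite-dimensional system over $\C$. We therefore describe both formulations as families of finite-dimensional systems indexed by $\xi$.

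\subsection{Geometric representation}
\begin{defn}\label{d:geom}
A \emph{geometric pH system} $(\calD,\calL,\calR)$ on $\R^d$ consists of a local Dirac structure $\calD$ in $\C^{n+r+m}\times\C^{n+r+m}$, a local nonnegative Lagrange structure $\calL$ in $\C^n\times\C^n$ and a local maximal resistive structure $\calR$ in $\C^r\times\C^r$. A \emph{solution at $\xi$} consists of a $C^1$ function $x$ and continuous functions $e_L,f_R,e_R,u,y$ on $[0,\infty)$ with
\[
(-\dot x,f_R,y,e_L,e_R,u)\in\calD(\xi),\qquad(x,e_L)\in\calL(\xi),\qquad(f_R,e_R)\in\calR(\xi).
\]
The pairs $(u,y)$ that occur form the \emph{port behavior at $\xi$}. The system is \emph{regular} if, at every $\xi$, only the zero solution has $x(0)=0$ and $u=y=0$.
\end{defn}

For fixed $\xi$ this is \cite[Definition 10]{GPPS23} with nonnegative energy. The basic example is the \emph{storage element}
\[
\Sigma_\calL:\qquad\dot x=u,\quad(x,y)\in\calL .
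\]
It has $r=0$, $m=n$ and $e_L=y$, and it is always regular.

\subsection{Descriptor systems without the factor $Q$}
\begin{defn}\label{d:desc}
A \emph{$Q$-free system} of dimension $\nu$ is a system \eqref{e:DAE} with $\C^\nu$-valued $z$ whose coefficients are functions of $\xi\in\R^d$ satisfying \eqref{e:structure}. Its solutions at $\xi$ are the continuous $(u,z,y)$ with $Ez\in C^1$ that satisfy \eqref{e:DAE}. The system is
\begin{itemize}
\item \emph{local} if its coefficients are matrices over $\calP$;
\item \emph{regular} if, at every $\xi$, only the zero solution has $Ez(0)=0$ and $u=y=0$;
\item a \emph{$Q$-free form} of a geometric pH system if the two have the same port behavior at every $\xi$.
\end{itemize}
\end{defn}

We prescribe no relation between $x$ and $z$, or between the two Hamiltonians. It is convenient to write \eqref{e:DAE} as
\begin{align}\label{e:A}
\bvek{-\ddt Ez}{y}=A\bvek zu,\qquad A=\bmat{A_{11}}{A_{12}}{A_{21}}{A_{22}}:=\bmat{R-J}{P-B}{(B+P)^*}{S+N},\qquad A+A^*=2W.
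\end{align}
Along solutions, $z^*Ez=(Ez)^*E^\dagger(Ez)$ is a $C^1$ function, and we have the power balance (cf.\ \cite[Lemma 14]{GPPS23})
\begin{align}\label{e:power}
\tfrac12\ddt(z^*Ez)=\Re\langle y,u\rangle-\sbvek zu^*W\sbvek zu\le\Re\langle y,u\rangle .
\end{align}

\begin{lem}\label{l:regular}
A $Q$-free system is regular if and only if
\begin{align}\label{e:M}
M:=E+A_{11}^*A_{11}+A_{21}^*A_{21}>0 .
\end{align}
\end{lem}
\begin{proof}
A vector $z\in\ker M(\xi)$ is a constant solution with $Ez=0$ and $u=y=0$. Conversely, if $Ez(0)=0$ and $u=y=0$, then \eqref{e:power} gives $Ez\equiv0$, and \eqref{e:A} gives $z(t)\in\ker M(\xi)$ for all $t$.
\end{proof}

\begin{rem}
Suppose that the coefficients are continuous and that the Fourier multiplier $sE-(J-R)$ has a bounded inverse on $L^2(\R^d;\C^\nu)$ for some $s\in\C$. Then its symbol is invertible at every $\xi$, so \eqref{e:M} holds. Our lower bounds therefore cover operator pencils with nonempty resolvent set.
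\end{rem}

\section{Limits of the equivalence of the two formulations}\label{s:main}
By Lemma~\ref{l:symbols}, a local nonnegative Lagrange structure can be written uniquely as
\begin{align}\label{e:T}
\calL=\ran\bvek{I-T}T=\{(x,e):T(x+e)=e\},\qquad T\in\calO^{n\times n},\quad0\le T\le I .
\end{align}
If $\calL=\gr Q$, then $T=Q(I+Q)^{-1}$.

\begin{defn}
We denote by $\kappa(\calL)$ the least $\nu\ge0$ for which there is a factorization
\begin{align}\label{e:fact}
T=V^*MV,\qquad V\in\calO^{\nu\times n},\quad M\in\calO^{\nu\times\nu},\quad M>0 .
\end{align}
If there is none, we set $\kappa(\calL)=\infty$.
\end{defn}

\subsection{From a factorization to descriptor pH}
We first realize the storage.

\begin{lem}\label{l:storage}
Given \eqref{e:fact}, set $B_0:=MV$ and $E_0:=M-B_0B_0^*$. Then $E_0\ge0$. For fixed $\xi$ and continuous $f,e:[0,\infty)\to\C^n$, the following are equivalent:
\begin{enumerate}
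\item[\rm(a)] There is $x\in C^1$ with $\dot x=f$ and $(x,e)\in\calL$.
\item[\rm(b)] There is a continuous $z$ with $E_0z\in C^1$, $\ddt E_0z=B_0f$ and $e=B_0^*z$.
\end{enumerate}
If $E_0z(0)=0$ in {\rm(b)}, then $x$ can be chosen with $x(0)=0$ and $z=V(x+e)$.
\end{lem}
\begin{proof}
The matrix $X=M^{1/2}V$ satisfies $X^*X=T\le I$, so $E_0=M^{1/2}(I-XX^*)M^{1/2}\ge0$. We also have $B_0^*V=T$ and $E_0V=B_0(I-T)$. If (a) holds, then \eqref{e:T} shows that $z:=V(x+e)$ satisfies $E_0z=B_0x$ and $B_0^*z=e$. This gives (b).

Assume (b). As $M>0$, we can write $z(0)=Vw+z_0$ with $B_0^*z_0=V^*Mz_0=0$. Put $x(t):=(I-T)w+\int_0^tf$. Then $E_0z=B_0x+Mz_0$, and hence
\[
Mz=E_0z+B_0e=B_0(x+e)+Mz_0 .
\]
Thus $z=V(x+e)+z_0$ and $e=B_0^*z=T(x+e)$, which is (a). If $E_0z(0)=0$, the same computation applies with $x(t):=\int_0^tf$ and $z_0:=0$.
\end{proof}

\begin{thm}\label{t:upper}
Let $\kappa:=\kappa(\calL)<\infty$. Then $\Sigma_\calL$ has a regular local $Q$-free form of dimension $\kappa$. Every regular geometric pH system $(\calD,\calL,\calR)$ has a regular local $Q$-free form of dimension $\kappa+n+2m$. In both cases $P=0$ and $S=N=0$.
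\end{thm}
\begin{proof}
It suffices to find coefficients over $\calO$. Indeed, let $h\in\calP$ be a positive common denominator. Substituting $z=h\tilde z$ and multiplying the state equation by $h$ gives the coefficients $h^2E$, $h^2J$, $h^2R$, $hB$ over $\calP$. Take \eqref{e:fact} with $\nu=\kappa$. The first claim is then Lemma~\ref{l:storage}, and regularity follows from $E_0+B_0B_0^*>0$.

For the second claim, let $\mathcal X(\xi)$ be the space of all $(f,f_R,y,e,e_R,u)\in\calD(\xi)$ with $(f_R,e_R)\in\calR(\xi)$. Its dimension is at least $n+m$. Let $\calM(\xi)$ be its image under the projection to
\[
(a,b):=\big((f,u),(e,y)\big).
\]
On $\calM(\xi)$ we have $\Re\langle a,b\rangle=-\langle f_R,e_R\rangle\ge0$, so $\dim\calM(\xi)\le n+m$. An element of $\mathcal X(\xi)$ with $a=b=0$ is a constant solution with $x=0$ and $u=y=0$. By regularity, the projection is therefore injective, and both spaces have dimension $n+m$. In particular, $\mathcal X$ is the kernel of a matrix over $\calP$ of constant rank. By Lemma~\ref{l:symbols}, $\calM$ is local and $\calM=\ran\sbvek{I-K}K$ with $K$ over $\calO$. Consequently,
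\begin{align}\label{e:Gamma}
(a,b)\in\calM\quad\Longleftrightarrow\quad\bvek a0=\Gamma\bvek b\la\ \text{ for some }\la,\qquad\text{where }\ \Gamma:=\bmat I{I-2K}{-I}K ,
\end{align}
and then $\la=a+b$. The Hermitian part of $\Gamma$ is nonnegative, because
\[
\Re\left\langle\Gamma\sbvek b\la,\sbvek b\la\right\rangle=\|b-K\la\|^2+\Re\langle K\la,\la\rangle-\|K\la\|^2\ge0 .
\]
Let $z=(z_1,\eta,\la)\in\C^\kappa\times\C^m\times\C^{n+m}$ and $\Theta:=\diag(B_0^*,I_m,I_{n+m})$. Define
\[
E:=\diag(E_0,0,0),\qquad R-J:=\Theta^*\Gamma\Theta,\qquad B:=\begin{bmatrix}0&I_m&0\end{bmatrix}^*,
\]
with $R$ Hermitian and $J$ skew-Hermitian. Then \eqref{e:structure} holds with $P=0$ and $S=N=0$. Writing $e:=B_0^*z_1$ and $(f,\tilde u,c):=\Gamma\Theta z$, the system \eqref{e:DAE} becomes
\[
\ddt E_0z_1=-B_0f,\qquad\tilde u=u,\qquad c=0,\qquad y=\eta .
\]
By \eqref{e:Gamma} and Lemma~\ref{l:storage}, a pair $(u,y)$ occurs here if and only if there are $x\in C^1$ and a continuous $e$ with $(x,e)\in\calL$ and $((-\dot x,u),(e,y))\in\calM$. The corresponding $f_R$ and $e_R$ depend linearly on this element of $\calM$, so they are continuous. Hence the port behaviors agree.

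Finally, let $Ez(0)=0$ and $u=y=0$. We can choose $x$ with $x(0)=0$ and $z_1=V(x+e)$. Regularity of $(\calD,\calL,\calR)$ gives $x=e=0$. It follows that $z_1=0$, $\eta=0$ and $\la=a+b=0$.
\end{proof}

\begin{rem}
Of the three kernels in \eqref{e:source}, only $\ker\calL=\ker T$ can obstruct the conversion of a regular system, and only if its dimension varies with $\xi$. If this dimension is constant, the projection $\Pi$ onto $\ker T$ is a matrix over $\calO$, and $T=(I-\Pi)(T+\Pi)(I-\Pi)$ gives $\kappa(\calL)\le n$.
\end{rem}

\subsection{From descriptor pH to a factorization}
All our lower bounds rest on the next lemma. It recovers the steady states of a descriptor system from finitely many exponentially growing solutions. The steady states are thus as smooth in $\xi$ as the coefficients, although the rank of $J-R$ may vary.

\begin{lem}\label{l:key}
Let $\calC=\calO$ or $\calC=C^k(\R^d;\C)$ with $k\ge0$. Consider a regular $Q$-free system of dimension $\nu$ with coefficients over $\calC$, and let $M$ be as in \eqref{e:M}. Let $U(s)$ and $Y(s)$ be polynomials in $s$ with coefficients in $\calO^{m\times n}$ such that
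\[
\Phi(s,\sigma):=\frac{Y(\sigma)^*U(s)+U(\sigma)^*Y(s)}{s+\bar\sigma}
\]
is a polynomial in $s$ and $\bar\sigma$. Assume that $(e^{st}U(s)w,e^{st}Y(s)w)$ belongs to the port behavior for all $s>0$, all $w\in\C^n$ and all $\xi$ in a dense set. Then there is $V\in\calC^{\nu\times n}$ with
\begin{align}\label{e:key}
V^*MV=\Phi(0,0)+g(0)^*g(0),\qquad\text{where }\ g(s):=\bvek{-A_{12}U(s)}{Y(s)-A_{22}U(s)} .
\end{align}
\end{lem}
\begin{proof}
For $s>0$ the matrix $G(s):=\sbvek{sE+A_{11}}{A_{21}}$ is injective at every $\xi$. Indeed, $G(s)z=0$ implies $sz^*Ez+z^*Rz=0$, hence $Ez=0$ and then $Mz=0$. Put
\[
Z(s):=\big(G(s)^*G(s)\big)^{-1}G(s)^*g(s),\qquad s>0 .
\]
For fixed $s$ this is a matrix over $\calC$, and for fixed $\xi$ it is rational in $s$. Let $\delta\ge1$ bound the degrees of $U$ and $Y$, and define
\[
V:=\sum_{j=1}^{\delta+1}(-1)^{j+1}\binom{\delta+1}jZ(j)\in\calC^{\nu\times n}.
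\]
By continuity it suffices to prove \eqref{e:key} at a fixed $\xi$ in the dense set.

We first show that $G(s)Z(s)=g(s)$. Let $z$ be a solution belonging to $(e^{st}U(s)w,e^{st}Y(s)w)$. By \eqref{e:power} we have $z^*Ez=O(e^{2st})$, so $e^{-st}Ez(t)$ is bounded. For $c=\sbvek{c_1}{c_2}\in\ker G(s)^*$, equation \eqref{e:A} gives
\[
\ddt\big(e^{-st}c_1^*Ez(t)\big)=c^*g(s)w .
\]
The right-hand side is constant in $t$, so it must vanish. Thus $\ran g(s)\subset\ran G(s)$, and $G(s)Z(s)=g(s)$ follows. With $\zeta(s):=\sbvek{Z(s)}{U(s)}$ this reads
\[
A\zeta(s)=\bvek{-sEZ(s)}{Y(s)} .
\]
Being an identity of rational functions, it holds for all but finitely many $s\in\C$. From $A+A^*=2W$ we obtain
\[
2\zeta(\sigma)^*W\zeta(s)=(s+\bar\sigma)\big(\Phi(s,\sigma)-Z(\sigma)^*EZ(s)\big).
\]
Taking $s=\sigma\in i\R$ and using $W\ge0$, we find that the rational function $W\zeta$ vanishes on the imaginary axis, hence identically. Therefore
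\begin{align}\label{e:gram}
Z(\sigma)^*EZ(s)=\Phi(s,\sigma).
\end{align}

The polynomial $\Phi$ has degree less than $\delta$ in each variable. Differentiate \eqref{e:gram} $\delta$ times with respect to each of $s,\sigma>0$ and set $\sigma=s$. Since $E\ge0$, this yields $EZ^{(\delta)}(s)=0$, so $EZ(s)$ is a polynomial of degree less than $\delta$. Now
\[
G(1)Z(s)=g(s)+\bvek{(1-s)EZ(s)}0
\]
and the injectivity of $G(1)$ show that $Z(s)$ is a polynomial of degree at most $\delta$. Its finite difference of order $\delta+1$ vanishes, which means $Z(0)=V$. Hence $V^*EV=\Phi(0,0)$ and $G(0)V=g(0)$. As $M=E+G(0)^*G(0)$, this proves \eqref{e:key}.
\end{proof}

\begin{thm}\label{t:exact}
Let $\calL$ be a local nonnegative Lagrange structure. The least dimension of a regular local $Q$-free form of $\Sigma_\calL$ is $\kappa(\calL)$, where $\infty$ means that there is none. In particular, $\kappa(\calL)<\infty$ if and only if every regular geometric pH system with Lagrange structure $\calL$ has a regular local $Q$-free form.
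\end{thm}
\begin{proof}
Consider such a form of $\Sigma_\calL$ of dimension $\nu$. By \eqref{e:T}, Lemma~\ref{l:key} applies with $\calC=\calO$, $U(s)=s(I-T)$ and $Y(s)=T$. Here $\Phi=T-T^2$ and $g(0)=\sbvek0T$. Thus \eqref{e:key} reads $V^*MV=T$, and $M>0$ by Lemma~\ref{l:regular}. Hence $\nu\ge\kappa(\calL)$. The rest follows from Theorem~\ref{t:upper}.
\end{proof}

\subsection{One and two space dimensions}
We now show that in the plane one additional variable is always enough.

\begin{prop}\label{p:plane}
Let $d=2$ and $H\in\calP^{n\times n}$ with $H=H^*\ge0$. Then $H=V^*MV$ for some $\nu\le n+1$, $V\in\calP^{\nu\times n}$ and $M\in\calP^{\nu\times\nu}$ such that $M>0$ and $\det M$ is constant.
\end{prop}
\begin{proof}
\emph{Step 1: Reduction to a square determinant.} We may assume $H\ne0$. By Proposition~\ref{p:classical}(i) there is a matrix $Y$ whose columns are a basis of $\calP^n\cap H\calF^n$. Then $H=YX=X^*Y^*$ with $X$ over $\calP$. Since $Y^*$ has a right inverse over $\calF$, the columns of $X^*$ lie in $\calP^n\cap H\calF^n$. Hence $X^*=YH_0$ and $H=YH_0Y^*$ with $H_0$ over $\calP$. As $Y(\xi)$ is injective on a dense set, $H_0=H_0^*\ge0$, and comparing ranks gives $\Delta:=\det H_0\ne0$. It suffices to factor
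\[
H_1:=\diag(H_0,\Delta),
\]
which has size $\nu\le n+1$ and determinant $\Delta^2$.

Among all factorizations $H_1=V^*MV$ with $V,M\in\calP^{\nu\times\nu}$, choose one for which $\det M$ has minimal degree. Then $M=M^*\ge0$, again by density, and
\begin{align}\label{e:det}
|\det V|^2\det M=\Delta^2 .
\end{align}
If $\det M$ is constant, we are done. Suppose that it has an irreducible factor $\pi\in\calP$, and let $\F$ be the field of fractions of $\calP/\pi\calP$.

\smallskip
\emph{Step 2: There is $v\in\calP^\nu\setminus\pi\calP^\nu$ with}
\begin{align}\label{e:v}
Mv\in\pi\calP^\nu,\qquad v^*Mv\in\pi\bar\pi\calP .
\end{align}
Choose $v_1,\dots,v_\nu\in\calP^\nu$ whose classes form a basis of $\F^\nu$, such that the first $\mu\ge1$ of them span the kernel of $M$ over $\F$. Put $g_{jl}:=v_j^*Mv_l$. Then $Mv_1\in\pi\calP^\nu$, and $g_{11}=\pi h$ with $h\in\calP$. There are three cases.

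(a) \emph{$\bar\pi$ is not a constant multiple of $\pi$.} Since $g_{11}=\bar g_{11}$, the prime $\bar\pi$ also divides $g_{11}$. We take $v=v_1$.

(b) \emph{$\bar\pi$ is a constant multiple of $\pi$, and $\pi$ has infinitely many zeros in $\R^2$.} At each of these zeros the nonnegative function $g_{11}$ has a minimum, so $h\nabla\pi=0$ there. Coprime polynomials in two variables have only finitely many common zeros. As $\pi$ is coprime to one of its partial derivatives, it must divide $h$. We take $v=v_1$.

(c) \emph{$\bar\pi$ is a constant multiple of $\pi$, and $\pi$ has finitely many zeros in $\R^2$.} We may assume $\bar\pi=\pi$. For $\K=\C$ this is achieved by scaling. For $\K=\R$ the only alternative is $\bar\pi=-\pi$, but then $i\pi$ would be real and odd and would vanish somewhere on every circle around $0$. Conjugation thus induces an involution of $\F$. Let $\F_0$ be its fixed field. We claim that
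\begin{align}\label{e:norm}
\text{every $\beta\in\F_0$ has the form $c\bar c$ with $c\in\F$.}
\end{align}
Let $\theta:=i$ if $\K=\C$. If $\K=\R$, let $\theta$ be one of the classes of $i\xi_1,i\xi_2$ that is nonzero. Then $\bar\theta=-\theta$, $\F=\F_0(\theta)$, and $\alpha:=\theta^2$ is a non-square in $\F_0$.

Suppose that $\alpha<0$ for some ordering of $\F_0$, with real closure $\mathbf R$. Then $\theta\mapsto i\sqrt{-\alpha}$ defines a $\K$-linear embedding $\F\to\mathbf R(i)$ which commutes with conjugation. It sends the class of $i\xi_j$ to $i\eta_j$ with $\eta_j\in\mathbf R$, and $\pi(\eta)=0$. Since the real polynomial $\pi$ has finitely many zeros in $\R^2$, it has no further zeros in $\mathbf R^2$, by Tarski's transfer principle. So $\eta\in\R^2$, and $\F$ embeds into $\C$ over $\R$. This is impossible, as $\F$ has transcendence degree one.

Hence $\alpha$ is positive for every ordering of $\F_0$. For $\beta\ne0$, Proposition~\ref{p:classical}(ii) gives a nontrivial zero of $t_1^2-\alpha t_2^2-\beta t_3^2$. We have $t_3\ne0$ because $\alpha$ is a non-square, and $c=(t_1+\theta t_2)/t_3$ proves \eqref{e:norm}.

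If $\mu\ge2$, consider the Hermitian matrix $(g_{jl}/\pi)_{j,l=1,2}$ over $\F$. Diagonalizing it and using \eqref{e:norm}, we see that it has a nonzero isotropic vector. After clearing denominators, this vector is represented by $(c_1,c_2)\in\calP^2$. Then $v=c_1v_1+c_2v_2$ satisfies \eqref{e:v}.

If $\mu=1$, the first row and column of $(g_{jl})$ are divisible by $\pi$, and the minor $\gamma:=\det(g_{jl})_{j,l\ge2}$ is not. Thus $\det(g_{jl})\equiv g_{11}\gamma$ modulo $\pi^2$. By \eqref{e:det} and $\bar\pi=\pi$, the multiplicity of $\pi$ in $\det M$ is even. So $\pi^2$ divides $\det M$, hence $\det(g_{jl})$, hence $g_{11}$. We take $v=v_1$.

\smallskip
\emph{Step 3: Contradiction to minimality.} For a $\calP$-module $\Lambda\subset\calF^\nu$ put
\[
\Lambda^\sharp:=\{w\in\calF^\nu:\la^*Mw\in\calP\text{ for all }\la\in\Lambda\}.
\]
This operation reverses inclusions and satisfies $\Lambda\subset\Lambda^{\sharp\sharp}$, so $\Lambda^{\sharp\sharp\sharp}=\Lambda^\sharp$. For $\Lambda:=\calP^\nu+\calP\,v/\pi$, property \eqref{e:v} says $\Lambda\subset\Lambda^\sharp$. Therefore $\Lambda_1:=\Lambda^{\sharp\sharp}$ satisfies
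\[
\calP^\nu\subsetneq\Lambda_1\subset\Lambda_1^\sharp .
\]
Since $\calP^\nu\subset\Lambda^\sharp\subset M^{-1}\calP^\nu$, the module $\Lambda^\sharp$ is generated by the columns of some $Y_1\in\calF^{\nu\times j}$ of rank $\nu$. The map $w\mapsto Y_1^*Mw$ is an isomorphism from $\Lambda_1$ onto $\calP^j\cap Y_1^*M\calF^\nu$. By Proposition~\ref{p:classical}(i), $\Lambda_1=X_1\calP^\nu$ with an invertible $X_1\in\calF^{\nu\times\nu}$.

The first inclusion above shows that $X_1^{-1}$ is a matrix over $\calP$ with nonconstant determinant. The second shows that $M_1:=X_1^*MX_1$ is a matrix over $\calP$. Now $H_1=(X_1^{-1}V)^*M_1(X_1^{-1}V)$ and $\det M=|\det X_1^{-1}|^2\det M_1$, which contradicts the choice of $M$.
\end{proof}

\begin{thm}\label{t:plane}
Let $n\ge1$. The maximum of $\kappa(\calL)$ over all local nonnegative Lagrange structures in $\C^n\times\C^n$ is $n$ if $d=1$ and $n+1$ if $d=2$. In particular, for $d\le2$ every regular geometric pH system has a regular local $Q$-free form of dimension at most $2(n+m)+d-1$.
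\end{thm}
\begin{proof}
Let $h>0$ be a common denominator of $T$. For $d=1$, polynomial spectral factorization gives $h^2T=V^*V$ with $V\in\calP^{n\times n}$, see \cite{You61} for $\K=\R$ and \cite{HS19} for $\K=\C$. For $d=2$ we apply Proposition~\ref{p:plane} to $h^2T$. Dividing $V$ by $h$ yields the upper bounds, and Theorem~\ref{t:upper} yields the last claim. Since $\kappa(\calL)$ is at least the rank of $T$, we have $\kappa(\gr I_n)\ge n$.

For $d=2$ let $\calL=\gr\diag(q,1,\dots,1)$ with
\[
q:=\xi_1^2+\xi_1^4+\xi_2^2 .
\]
This polynomial is irreducible in $\C[\xi_1,\xi_2]$, because $\xi_1^2+\xi_1^4$ is not a square in $\C[\xi_1]$. Suppose that \eqref{e:fact} holds with $\nu=n$. Taking determinants and clearing denominators gives $qh_1=a\bar ah_2$, with polynomials $a,h_1,h_2$ of which $h_1$ and $h_2$ have no real zeros. Then $a(0)=0$. An irreducible factor of $a$ that vanishes at $0$ cannot divide $h_1$, so it is a constant multiple of $q$. Thus $q^2$ divides $a\bar a$, and $q$ divides $h_1$. This contradicts $q(0)=0$. Hence $\kappa(\calL)=n+1$.
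\end{proof}

\subsection{Three and more space dimensions}
For homogeneous energies, the weight $M$ can be frozen at $\xi=0$. This passage to leading forms is standard for sums of squares, cf.\ \cite{CDLR82}.

\begin{lem}\label{l:leading}
Let $Q\in\calP^{n\times n}$ be homogeneous of degree $2k\ge2$ with $Q=Q^*\ge0$.
\begin{enumerate}
\item[\rm(i)] Let $V$ be a $\nu\times n$ matrix of class $C^k$, let $M>0$ be continuous, and let $V^*MV=Q+o(\|\xi\|^{2k})$ as $\xi\to0$. Then $Q=V_0^*V_0$ for a $\nu\times n$ matrix $V_0$ of complex forms of degree $k$. If $V$ and $M$ are matrices over $\calO$, then $V_0$ can be chosen over $\calP$.
\item[\rm(ii)] $\kappa(\gr Q)$ is the least $\nu$ such that $Q=V_0^*V_0$ for some $V_0\in\calP^{\nu\times n}$ that is homogeneous of degree $k$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) From $M(0)>0$ we get $V(\xi)=O(\|\xi\|^k)$. So the Taylor polynomial $V_k$ of order $k$ is homogeneous of degree $k$, and $Q=V_k^*M(0)V_k$. Take $V_0=M(0)^{1/2}V_k$. If $V$ and $M$ are matrices over $\calO$, then $V_k$ has entries in $\calP$ and $M(0)$ has entries in $\K$.

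(ii) We have $T=Q(I+Q)^{-1}=Q+O(\|\xi\|^{4k})$, so (i) applies to \eqref{e:fact}. Conversely, $Q=V_0^*V_0$ implies $T=V_0^*(I+V_0V_0^*)^{-1}V_0$.
\end{proof}

The next theorem concerns the scalar storage element $\dot x=u$, $y=qx$, for which $n=m=1$ and $r=0$. Part (i) uses an explicit version of Scheiderer's construction of long sums of squares \cite{Sch17}, and part (ii) uses Motzkin's form.

\begin{thm}\label{t:scalar}
Let $d\ge3$.
\begin{enumerate}
\item[\rm(i)] For $k\ge1$ let
\[
q_k:=\sum_{j=0}^k\ \prod_{\substack{0\le l\le k\\ l\ne j}}(\xi_1+l\xi_2+l^2\xi_3)^2 .
\]
The least dimension of a regular local $Q$-free form of $\Sigma_{\gr q_k}$ is $k+1$ if $\K=\R$ and $\lceil(k+1)/2\rceil$ if $\K=\C$.
\item[\rm(ii)] For $q=\xi_1^4\xi_2^2+\xi_1^2\xi_2^4+\xi_3^6-3\xi_1^2\xi_2^2\xi_3^2$, the system $\Sigma_{\gr q}$ has no regular local $Q$-free form.
\end{enumerate}
\end{thm}
\begin{proof}
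We apply Theorem~\ref{t:exact} and Lemma~\ref{l:leading}(ii). Setting $\xi_4=\dots=\xi_d=0$ in a factorization, we may assume $d=3$. For $\K=\R$, the functions $|v|^2$ with $v\in\calP$ homogeneous of degree $k$ are exactly the squares of real forms of degree $k$. For $\K=\C$ they are exactly the sums of two such squares. The form in (ii) is nonnegative and is not a sum of squares \cite{Mot67}, which proves (ii). For (i) it remains to show that $q_k$ is not a sum of fewer than $k+1$ real squares.

Let $\ell_l:=\xi_1+l\xi_2+l^2\xi_3$. Any three of these forms are linearly independent. Put $\varphi_j:=\prod_{l\ne j}\ell_l$. For $a<b$ put $\varphi_{ab}:=\prod_{l\ne a,b}\ell_l$, and let $p_{ab}\in\R^3\setminus\{0\}$ be a common zero of $\ell_a$ and $\ell_b$. The form $\varphi_{ab}$ has degree $k-1$ and vanishes at all of these points except $p_{ab}$. So the points impose independent conditions on forms of degree $k$, and the forms of degree $k$ vanishing at all of them make up a space of dimension
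\[
\binom{k+2}2-\binom{k+1}2=k+1 .
\]
The forms $\varphi_0,\dots,\varphi_k$ lie in this space. They are a basis of it, since $\varphi_j$ is the only one that does not vanish identically on the plane $\ell_j=0$.

Now let $q_k=\sum_j\varphi_j^2=\psi_1^2+\dots+\psi_\nu^2$ with real forms $\psi_l$ of degree $k$. Each $\psi_l$ vanishes at all $p_{ab}$, so $(\psi_l)=C(\varphi_j)$ with $C\in\R^{\nu\times(k+1)}$. The symmetric matrix $(h_{ab}):=C^\top C-I$ satisfies $\sum_{a,b}h_{ab}\varphi_a\varphi_b=0$. Restriction to $\ell_a=0$ gives $h_{aa}=0$. Dividing by $\ell_0\cdots\ell_k$ then leaves $\sum_{a<b}h_{ab}\varphi_{ab}=0$, and evaluation at $p_{ab}$ gives $h_{ab}=0$. Hence $C^\top C=I_{k+1}$ and $\nu\ge k+1$.
\end{proof}

For vector fields the obstruction already occurs in second order. Let $d=3$, read indices modulo $3$, and set
\begin{align}\label{e:choi}
Q(\xi):=\diag\big(2\xi_j^2+\xi_{j+1}^2\big)_{j=1}^3-\xi\xi^\top+\tfrac18\|\xi\|^2I_3 .
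\end{align}
This matrix belongs to the family of generalized Choi forms \cite{Cho75,CKL92}. Consider the wave equation with force input and velocity output
\begin{align}\label{e:wave}
\ddot q+Qq=u,\qquad y=\dot q .
\end{align}
It is a regular geometric pH system with $x=(q,\dot q)$, $r=0$, $\calL=\gr\diag(Q,I_3)$ and the constant Dirac structure given by $\dot x=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]e_L+\sbvek0Iu$ and $y=[0,I]e_L$.

\begin{thm}\label{t:wave}
The symbol \eqref{e:choi} satisfies $Q(\xi)\ge\frac18\|\xi\|^2I_3$. The system \eqref{e:wave} has no regular $Q$-free form, of any dimension, whose coefficients are $C^1$ functions of $\xi$. In particular, it has no regular local $Q$-free form.
\end{thm}
\begin{proof}
For the estimate we may assume by continuity that all $\xi_j\ne0$. Put $a_j:=2\xi_j^2+\xi_{j+1}^2$. Since $\sum_j\xi_{j+1}^2a_j=\|\xi\|^4$, the Cauchy--Schwarz inequality gives $\sum_j\xi_{j+1}^2/a_j\ge1$. Equivalently, $\sum_j\xi_j^2/a_j\le1$. A second application gives $|\xi^\top w|^2\le\sum_ja_j|w_j|^2$ for all $w\in\C^3$, which is the estimate.

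Suppose that a form as in the statement exists. The solutions $q=e^{st}w$ show that Lemma~\ref{l:key} applies with $\calC=C^1$, $U(s)=s^2I+Q$ and $Y(s)=sI$. Here $\Phi(s,\sigma)=s\bar\sigma I+Q$ and $g(0)=O(\|\xi\|^2)$. Thus $V^*MV=Q+O(\|\xi\|^4)$ as $\xi\to0$. By Lemma~\ref{l:leading}(i) there are vectors $v_{jl}\in\C^\nu$ with
\[
w^\top Q(\xi)w=\Big\|\sum_{j,l=1}^3w_j\xi_lv_{jl}\Big\|^2\qquad\text{for all }w,\xi\in\R^3 .
\]
Comparing the coefficients of $w_j^2\xi_l^2$ and, for $j\ne l$, of $w_jw_l\xi_j\xi_l$, we find
\[
\|v_{jj}\|^2=\|v_{j,j+1}\|^2=\tfrac98,\qquad\|v_{j+1,j}\|^2=\tfrac18,\qquad\Re\langle v_{jj},v_{ll}\rangle+\Re\langle v_{jl},v_{lj}\rangle=-1 .
\]
For $j\ne l$ we have $\|v_{jl}\|\|v_{lj}\|=\frac38$, and therefore $\Re\langle v_{jj},v_{ll}\rangle\le-\frac58$. This leads to the contradiction
\[
\|v_{11}+v_{22}+v_{33}\|^2\le3\cdot\tfrac98-6\cdot\tfrac58<0 .\qedhere
\]
\end{proof}

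\begin{rem}
Theorem~\ref{t:wave} fails as soon as smoothness, regularity or the sign of $E$ is relaxed. Each of the following systems, with $y=z_2$, has the port behavior of \eqref{e:wave}. To check this, note that $Q(\xi)$ is invertible for $\xi\ne0$ and that all port behaviors at $\xi=0$ are given by $\dot y=u$.

\smallskip\noindent
{\bf(a)} The system $\dot z_1=Q^{1/2}z_2$, $\dot z_2=-Q^{1/2}z_1+u$ is regular with $E=I$. Its coefficients are Lipschitz, since $Q^{1/2}$ is positively homogeneous of degree one and smooth away from $0$.

\smallskip\noindent
{\bf(b)} The system $\ddt Qz_1=Qz_2$, $\dot z_2=-Qz_1+u$ is local with $E\ge0$. It leaves $z_1$ undetermined at $\xi=0$.

\smallskip\noindent
{\bf(c)} Let $G(\xi)w:=(iw_j\xi_l)_{j,l}$ be the symbol of the gradient. Then $Q=G^*CG$, where $C$ is the invertible symmetric matrix of the quadratic form
\[
F\mapsto\tfrac18\sum_j\big(17F_{jj}^2+9F_{j,j+1}^2+F_{j+1,j}^2\big)-(\tr F)^2 .
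\]
The system $C\dot z_1=CGz_2$, $\dot z_2=-G^*Cz_1+u$ is local and regular, but $E=\diag(C,I)$ is indefinite.
\end{rem}

\begin{rem}
The same argument limits the dependence on the data in finite dimensions. Consider $\dot x=u$, $y=\mu x$ with a parameter $\mu\in[0,1]$ in place of $\xi$. The proof of Lemma~\ref{l:key} applies unchanged to the algebra of $\alpha$-H\"older functions on $[0,1]$. A regular $Q$-free form with $\alpha$-H\"older coefficients therefore gives $V^*MV=\mu/(1+\mu)$ with $\alpha$-H\"older $V$ and continuous $M>0$. Then $\|V(\mu)\|$ is comparable to $\sqrt\mu$, which forces $\alpha\le\frac12$. The exponent $\frac12$ is attained by $\dot z=\sqrt\mu\,u$, $y=\sqrt\mu\,z$.
\end{rem}

\section{Conclusion and open problems}\label{s:concl}
For regular pH systems with constant coefficients and nonnegative energy, the reduction to $Q=I$ and $E\ge0$ can always be carried out with differential operators and without undetermined variables if and only if $d\le2$. The obstruction lies in the Lagrange structure alone and is measured by $\kappa(\calL)$.

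Our dimension counts are exact for storage elements. We do not claim that the additional $n+2m$ variables in Theorem~\ref{t:upper} are necessary. If $\kappa(\calL)=\infty$, it remains to decide which individual systems $(\calD,\calL,\calR)$ still have a regular local $Q$-free form. This includes damped versions of \eqref{e:wave}, since Lemma~\ref{l:key} uses lossless trajectories. Finally, we have not treated variable coefficients or boundary ports, in either the given system or its descriptor form.

\end{document}
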